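\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\def\Ib{{\mathbf I}}
\def\Rb{{\mathbb R}}
\def\eopp{\hfill{\vrule height7pt width7pt depth0pt}\medskip}
\def\Prf{\noindent {\em Proof:}\, }
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}

\title{Input Normal Representations with\\ Asymptotically Fewest Multiplications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every real, stable, controllable pair with $n$ states and $d$ inputs has an input normal
realization whose state advance takes $(\frac12+o(1))nd$ multiplications, or $(1+o(1))nd$
with a linear program. Here $n\to\infty$, $d\ge1$ is arbitrary, constants are precomputed,
and additions and binary shifts are not counted. Both leading terms are optimal for almost
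every pair, even among realizations that are not input normal.
When $d$ is small relative to $n$, the number of additions and shifts depends on the pair.
Linear programs whose length is bounded in terms of $n$ and $d$ need
$nd+\lfloor n/2\rfloor$ multiplications in the worst case. A generically identifiable form
with $nd$ parameters has such a program with at most $nd+2n+d(d+3)/2$ multiplications.
\end{abstract}

\section{THE COST OF INPUT NORMAL PAIRS}\label{Intro}

This paper determines, to leading order, how many multiplications are needed to advance a
linear system in perfectly conditioned coordinates. The advance is $z^+=Az+Bu$, with $A$ real
of size $n\times n$ and $B$ real of size $n\times d$. The pair $(A,B)$ is {\em stable} if the
eigenvalues of $A$ lie in the open unit disc. It is {\em equivalent} to $(T^{-1}AT,T^{-1}B)$
for each invertible $T$, and it is {\em input normal} (IN) if
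\begin{equation}\label{IN}
AA^*+BB^*=\Ib_n .
\end{equation}
A stable IN pair has the identity as its controllability Grammian. White inputs then produce
asymptotically orthonormal regressors, which is why these pairs are used in system identification.

Riedel \cite{R} represents each stable controllable pair, up to equivalence, by a Hessenberg
input normal (HIN) pair that is a submatrix of a product of $nd$ Givens rotations.
The number of angles is minimal, but each angle costs four multiplications.
We minimize the number of multiplications itself.

A {\em program} is a fixed sequence of additions, subtractions, halvings and multiplications,
applied in exact arithmetic to the entries of $u$ and $z$ and to precomputed real constants.
Its {\em length} is the number of steps. Its {\em cost} is the number of multiplications,
including those by constants. It is {\em linear} if no constant is added and every
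multiplication is by a constant. Linear programs are the usual signal flow graphs of digital filtering.
Let $\mu(A,B)$ be the least cost of a program that advances some IN pair equivalent to $(A,B)$,
and let $\mu_{\rm lin}(A,B)$ be the least cost of a linear one. Our main result,
Theorem \ref{Main}, is that every stable controllable pair satisfies
\begin{equation}\label{MainEq}
\mu(A,B)\le\Bigl(\tfrac12+O(n^{-1/12})\Bigr)nd,\qquad
\mu_{\rm lin}(A,B)\le\Bigl(1+O(n^{-1/8})\Bigr)nd,
\end{equation}
uniformly in $d$. Almost every pair requires $nd/2$ and $nd$ multiplications respectively,
in any coordinates. In this measure, input normality is asymptotically free.

For large $d$, (\ref{MainEq}) is attained by the HIN pair itself, with programs of length $O(nd)$.
For small $d$ we use a new representation. If $d$ is fixed and $n$ is large, a generic stable pair is
equivalent to one of the form
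\begin{equation}\label{CoreEq}
(B|A)=(0_{n,d}|\Ib_n)\,K_1\,(Q\oplus\Ib_{n+d-m})\,K_2,\qquad m=\sqrt{2nd}+O(d).
\end{equation}
The factors $K_1,K_2$ are orthogonal matrices that need only shifts and additions.
All the Givens rotations lie in the $m\times m$ orthogonal {\em core} $Q$.
The number of shifts and additions depends on the pair. Section \ref{ResSect} proves that linear
programs cannot avoid this when $d$ is fixed. It also gives a canonical form whose cost is within
$O(n+d^2)$ of $nd$ and whose program has length $O(nd+d^2)$.

The smallest published counts for IN pairs that we know are due to Mullhaupt and Riedel.
They are $(2d+1)n$ for band fraction forms of generic triangular pairs, and about $2nd$ for
Householder products \cite{MR1,MR2}. For $d=1$ the first count is $3n$, while we obtain
$n+O(n^{3/4})$ with linear programs and $n/2+O(n^{5/6})$ in general.
Companion forms and the one-multiplier lattice \cite{GM} use one multiplication per parameter, but are not IN.
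Winograd's inner product identity \cite{W}, applied to blocks of reflections \cite{SVL}, would give a
nonlinear program of cost about $nd$ for large $n$ and $d$. This is twice the first bound in (\ref{MainEq}).

Several ingredients come from earlier work. One product $a_{ij}(x_i+x_j)$ can serve two entries of a
symmetric matrix; see \cite{SD}, and \cite{YL} for the complexity of that problem.
Section \ref{FastSect} combines this device with summation by parts and an identity of Winograd's type.
The parameter count behind the lower bounds $nd/2$ and $nd$ is that of Motzkin and Belaga
\cite[\S4.6.4]{Kn}. The form (\ref{CoreEq}) was suggested by feedback delay networks \cite{RS}, and the form
in Section \ref{ResSect} is a multi-input relative of the resonator filters of \cite{PMP}.

{\em Notation:} All matrices are real, $*$ is the transpose, and $\|\cdot\|$ is the spectral norm.
We identify a pair with $F=(B|A)$, which acts on the column $(u,z)$, and put $J=(0_{n,d}|\Ib_n)$.
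The IN pairs form a connected Stiefel manifold $\mathcal S$ of dimension $nd+\binom n2$.
The orthogonal group is ${\rm O}(n)$. Constants in $O(\cdot)$ are absolute.
We use the standard dimension theory of semialgebraic sets \cite[Ch.~2]{BCR}.

\section{Hessenberg Pairs as Chains of Reflections}

The results of this section are known in substance \cite{R,MR2,HOP}. We give them in the form needed later.

\begin{defn}
An IN pair is a standard HIN pair if $A$ is upper Hessenberg with nonnegative subdiagonal and
the first column of $B$ is a nonnegative multiple of $e_1$.
\end{defn}

\begin{lem}\label{Basic}
(a) Each stable controllable pair is equivalent to an IN pair, and equivalent stable IN pairs are
orthogonally equivalent.
(b) Each IN pair is orthogonally equivalent to a standard HIN pair.
(c) An IN pair is stable if and only if it is controllable. Such pairs are open and dense in $\mathcal S$.
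\end{lem}

\Prf
(a) The Grammian $P=\sum_{j\ge0}A^jBB^*A^{*j}$ is positive definite and transforms to $T^{-1}PT^{-*}$.
It equals $\Ib_n$ exactly for IN pairs.
(b) Reduce the first column of $B$, apply the Hessenberg reduction that fixes $e_1$ \cite{GVL}, and adjust signs.
(c) A stable IN pair has Grammian $\Ib_n$, so it is controllable. If $A^*x=\lambda x$ with $|\lambda|\ge1$ and
$x\ne0$, then (\ref{IN}) forces $B^*x=0$, so the pair is not controllable.
The uncontrollable pairs are the zeros of a polynomial that does not vanish at $(\Ib_n|0_{n,d})$.
Density follows because $\mathcal S$ is a connected analytic manifold.
\eopp

\begin{thm}\label{Chain}
Let $v_1,\ldots,v_n\in\Rb^d$ satisfy $\|v_k\|\le1$, and put $\gamma_k=2/(1+\|v_k\|^2)$.
Set $z_0=u_1$ and $y_n=(u_2,\ldots,u_d,z_n)$, and for $k=n,\ldots,1$ let
\begin{equation}\label{ChainEq}
w_k=\gamma_k(z_{k-1}+v_k^*y_k),\qquad z_k^+=w_k-z_{k-1},\qquad y_{k-1}=y_k-v_kw_k .
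\end{equation}
Then $(u,z)\mapsto z^+$ is the advance of a standard HIN pair. Each standard HIN pair arises from
exactly one choice of $v_1,\ldots,v_n$.
\end{thm}

\Prf
The map $(z_{k-1},y_k)\mapsto(-z_k^+,y_{k-1})$ is the reflection with normal $(1,v_k)$.
Hence $(u,z)\mapsto(y_0,z^+)$ is orthogonal and the pair is IN.
It is standard Hessenberg because $z_k^+=(\gamma_k-1)z_{k-1}+\gamma_kv_k^*y_k$, where $\gamma_k\ge1$ and
$y_k$ involves only $u_2,\ldots,u_d,z_k,\ldots,z_n$.

Conversely, suppose that $v_n,\ldots,v_{k+1}$ reproduce rows $n,\ldots,k+1$ of a standard HIN pair.
These rows and the entries of $y_k$ are an orthonormal basis of the linear forms in
$u_2,\ldots,u_d,z_k,\ldots,z_n$. Row $k$ is therefore $\alpha z_{k-1}+x^*y_k$ with $\alpha\ge0$ and
$\alpha^2+\|x\|^2=1$. It is reproduced by $v_k=x/(1+\alpha)$ and by no other vector.
\eopp

Evaluated as written, (\ref{ChainEq}) costs $(2d+1)n$.

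\section{Fast evaluation of a chain of reflections.}\label{FastSect}

Each $v_k$ is used twice in (\ref{ChainEq}), and the second use depends on the result of the first.
We will rearrange the computation so that a matrix and its transpose are applied at the same moment.
The first lemma gives the cost of such a joint application.

\begin{lem}\label{Mixed}
Let $D$ be a constant $r\times r$ matrix. The map $(\sigma,y)\mapsto D\sigma+D^*y$ has a program of cost
$r(r+7)/2$ and length $O(r^2)$. For $r=1$ it has a linear program of cost one.
\end{lem}

\Prf
For $r=1$ use $D(\sigma+y)$. In general form the $r(r+1)/2$ products
\[
\pi_{ij}=\pi_{ji}=(D_{ij}+\sigma_i+y_j)(D_{ji}+\sigma_j+y_i),\qquad i\le j .
\]
Expanding and summing over $j=1,\ldots,r$ gives
\[
(D\sigma+D^*y)_i=\sum_j\pi_{ij}-(D^2)_{ii}-y_i\sum_j(D_{ij}+y_j)-\sigma_i\sum_j(D_{ji}+\sigma_j)
-\sum_j(\sigma_iy_i+\sigma_jy_j).
\]
The last three terms take $3r$ further multiplications for all $i$ together.
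\eopp

\begin{lem}\label{Tele}
Let $X$ be a constant $p\times R$ matrix. Suppose that a computation needs $c=X^*y$ and $Xw$,
where the $j$th entry of $w$ is supplied only after the first $j$ entries of $c$ are known. Then $c$ and $Xw$ can be produced

(a) by linear steps of cost $p(R+1)+R-1$, less one for each zero in the first column of $X$;

(b) by general steps of cost $pR/2+O(p\sqrt R+R^{3/2})$.

\noindent In both cases there are $O(pR+R^{3/2})$ steps.
\end{lem}

\Prf
Take $r=1$ in (a) and $r=\lceil\sqrt R\,\rceil$ in (b). Pad with zeros, and cut $X$ into $r\times r$ blocks
$X_{a,j}$ with $1\le a\le q=\lceil p/r\rceil$ and $1\le j\le L=\lceil R/r\rceil$.
In this proof $y_a,c_j,w_j\in\Rb^r$ denote the corresponding blocks. With $X_{a,L+1}=0$, put
\[
D_{a,j}=X_{a,j}-X_{a,j+1},\quad \sigma_j=w_1+\cdots+w_j,\quad
h_{a,0}=X_{a,1}^*y_a,\quad h_{a,j}=D_{a,j}\sigma_j+D_{a,j}^*y_a .
\]
Summing over $a$ gives
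\begin{equation}\label{Read}
c_1=\sum_ah_{a,0},\qquad c_{j+1}=c_j+\Bigl(\sum_aD_{a,j}\Bigr)\sigma_j-\sum_ah_{a,j}.
\end{equation}
Summing by parts over $j$ gives
\begin{equation}\label{Write}
(Xw)_a=\sum_{j=1}^Lh_{a,j}-h_{a,0}.
\end{equation}
First compute the $h_{a,0}$ and $c_1$. Once $c_j$ is known, $w_j$ is available.
We then compute $\sigma_j$, the $h_{a,j}$ by Lemma \ref{Mixed}, and, if $j<L$, $c_{j+1}$ by (\ref{Read}).
Equation (\ref{Write}) needs only additions.

For $r=1$ the cost is $p+pR+(R-1)$, and $h_{a,0}$ is free when $X_{a,1}=0$.
In case (b) the cost is at most $qr^2+qLr(r+7)/2+Lr^2$. The claim follows from $qr\le p+r$ and $Lr\le R+r$.
\eopp

\begin{thm}\label{Fast}
(a) Every standard HIN pair has a program of cost $nd/2+O(nd^{2/3}+d\sqrt n)$ and a linear program of cost
$nd+O(n\sqrt d+d)$. Both have length $O(nd)$.

(b) Multiplication by any given $Q\in{\rm O}(m)$ has a program of cost $m^2/4+O(m^{5/3})$ and a linear program of cost
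$m^2/2+O(m^{3/2})$.
\end{thm}

\Prf
Consider $R$ consecutive steps of the type (\ref{ChainEq}), acting on a vector $y\in\Rb^p$.
Number them in the order of execution, call their scalar inputs $s_j$, and put $X=(v_1|\cdots|v_R)$ and $c=X^*y$. Then
\[
w_j=\gamma_j\Bigl(s_j+c_j-\sum_{i<j}(v_j^*v_i)w_i\Bigr),
\]
and the outgoing vector is $y-Xw$. This recursion costs $R(R+1)/2$. By Lemma \ref{Tele}, the $R$ steps cost
\begin{equation}\label{Block}
pR/2+O(p\sqrt R+R^2)\ \ \hbox{in general},\qquad pR+O(p+R^2)\ \ \hbox{with linear steps}.
\end{equation}
For (a), take $p=d$. Divide the $n$ steps into groups of $R$ and at most one shorter group,
with $R=\lceil d^{2/3}\rceil$ or $R=\lceil d^{1/2}\rceil$ respectively, and sum (\ref{Block}).

For (b), Householder reduction writes $Q=H_1\cdots H_m$, where $H_k$ is the identity or a reflection of the last
$m-k+1$ coordinates. Each factor is a step of the same type, with $s_j=0$ and a suitable $\gamma_j$.
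Group the factors as before, and let $p$ be the number of coordinates on which a group acts.
The terms $pR$ sum to $m^2/2+O(mR)$. Take $R=\lceil m^{2/3}\rceil$ or $R=\lceil m^{1/2}\rceil$ respectively.
\eopp

\section{Core representation of input normal pairs.}\label{CoreSect}

For fixed $d$, the error terms in Theorem \ref{Fast}(a) have the same order as the main terms.
We now move the parameters into one small orthogonal matrix, so that part (b) applies.
A matrix is {\em dyadic} if its entries lie in ${\mathbb Z}[1/2]$. Multiplication by a dyadic matrix has cost zero.
The following density statement is a known fact with a short proof.

\begin{lem}\label{Dyadic}
For $N\ge5$, the dyadic orthogonal matrices are dense in ${\rm O}(N)$.
\end{lem}

\Prf
They form a group that contains the signed permutations and the reflections with unit normals
$\frac12(e_1+e_2+e_3+e_4)$ and $\frac12(e_1+e_2+e_3+e_5)$. The product of these reflections rotates a plane
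through an angle $\phi$ with $2\cos\phi=1/4$. This is not an algebraic integer, so the product has infinite order.
The closure of the group thus has a nonzero Lie algebra, invariant under conjugation by signed permutations.
Sign changes act on the matrices $e_ie_j^*-e_je_i^*$, $i<j$, by distinct characters.
The Lie algebra therefore contains one of these matrices, and by permutation it contains them all.
Since the group contains a reflection, its closure is ${\rm O}(N)$.
\eopp

We use Brunovsk\'y's theorem \cite{Br} in the following form. Let $F$ be a controllable pair and $N=n+d$.
There are {\em controllability indices} $\kappa_1,\ldots,\kappa_d\ge0$ with sum $n$, a basis
$\{\xi_{i,a}:0\le a<\kappa_i\}$ of $\Rb^n$, and a basis $\{g_{i,a}:0\le a\le\kappa_i\}$ of $\Rb^N$, such that
\begin{equation}\label{Brun}
J^*\xi_{i,a}=g_{i,a},\qquad F^*\xi_{i,a}=g_{i,a+1}\qquad(1\le i\le d,\ 0\le a<\kappa_i).
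\end{equation}
The size of the core will be an integer $m$ with
\begin{equation}\label{mEq}
\binom m2\ge nd+\binom d2,\qquad m\ge4(d+1).
\end{equation}

\begin{lem}\label{Restrict}
Let $F$ be controllable, let $m$ satisfy (\ref{mEq}), and assume $\kappa_i\ge2m$ for all $i$.
Let $\mathcal N$ be the space of skew-symmetric $N\times N$ matrices $\Lambda$ with $J\Lambda J^*=F\Lambda F^*$.
There is an $N\times m$ matrix $W$ with orthonormal columns such that $\Lambda\mapsto W^*\Lambda W$ is injective on $\mathcal N$.
\end{lem}

A matrix $\Lambda$ of high rank is annihilated by few $W$. A matrix of low rank is annihilated by more,
but $\mathcal N$ has few elements of low rank. The proof compares these dimensions.

\Prf
{\em Step 1: the space $\mathcal N$.} By (\ref{Brun}), $\Lambda\in\mathcal N$ means that each block
$(g_{i,a}^*\Lambda g_{j,b})_{a,b}$ is Toeplitz. A block with $i<j$ has $\kappa_i+\kappa_j+1$ free entries,
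and a skew diagonal block has $\kappa_i$. Hence $\dim\mathcal N=nd+\binom d2$.
Identify $\sum_ap_ag_{i,a}$ with the polynomial $p(\zeta)=\sum_ap_a\zeta^a$, so that a vector in $\Rb^N$ has
$d$ polynomial components. The $(i,j)$ block is then the form
$(p,q)\mapsto\lambda_{ij}\bigl(p(\zeta)q(1/\zeta)\bigr)$, where $\lambda_{ij}$ is a linear functional on the
span of $\zeta^{-\kappa_j},\ldots,\zeta^{\kappa_i}$.

{\em Step 2: elements of low rank.} Let $\mathcal N_k$ consist of the elements of rank $2k$. We claim that
\begin{equation}\label{LowRank}
\dim\mathcal N_k\le2k(d+1)\qquad(1\le k<m).
\end{equation}
Fix $\Lambda\in\mathcal N_k$ and put $\mathcal Z=\ker\Lambda$. Along a smooth curve of constant rank the kernel
varies smoothly. Differentiation shows that the velocity $\Lambda'$ at $\Lambda$ vanishes, as a bilinear form, on
$\mathcal Z\times\mathcal Z$. It suffices to bound the dimension of the space of $\Lambda'\in\mathcal N$ with this property.

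Take the vectors of $\mathcal Z$ whose components after the $i$th vanish, and let $\mathcal Z_i$ be the space of their
$i$th components. The codimensions $\rho_i=\kappa_i+1-\dim\mathcal Z_i$ sum to $2k$. Since $2k\le\kappa_i$, no $\mathcal Z_i$ is zero.
A space of Laurent polynomials has as many distinct top exponents as its dimension.
Nonempty sets of $a$ and $b$ integers have at least $a+b-1$ distinct sums.
Thus the products $p(\zeta)q(1/\zeta)$, with $p\in\mathcal Z_i$ and $q\in\mathcal Z_j$, span a space of dimension at least
$\kappa_i+\kappa_j+1-\rho_i-\rho_j$.

Order the blocks $(i,j)$, $i\le j$, so that $i+j$ is nondecreasing. If all blocks of $\Lambda'$ before $(i,j)$ are zero,
then its $(i,j)$ block vanishes on $\mathcal Z_i\times\mathcal Z_j$. That block then lies in a space of dimension at most
$\rho_i+\rho_j$. The total dimension is at most $\sum_{i\le j}(\rho_i+\rho_j)=2k(d+1)$, which proves (\ref{LowRank}).

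{\em Step 3: the matrices that annihilate one element.} Fix $\Lambda$ of rank $2k>0$, and let $W$ range over all
$N\times m$ matrices. If $W^*\Lambda W=0$, the columns of $W$ span an isotropic subspace of the symplectic space
$\Rb^N/\ker\Lambda$, of some dimension $s\le\min(k,m)$. These subspaces form a manifold of dimension
$s(2k-s)-\binom s2$. The corresponding matrices $W$ therefore have codimension
\[
e=(m-s)(2k-s)+\binom s2 .
\]
If $k\ge m$, then $e\ge(m-s)m+\binom s2\ge\binom m2\ge\dim\mathcal N$. If $k<m$, then
\[
e\ge(m-s)k+\binom s2\ge(m-k)k+\binom k2\ge\frac{km}2\ge2k(d+1).
\]
In both cases $e\ge\dim\mathcal N_k$.

We may normalize $\|\Lambda\|=1$, which lowers the dimension of $\mathcal N_k$ by one.
The matrices $W$ that annihilate some nonzero element of $\mathcal N$ thus form a semialgebraic set of dimension
less than $Nm$. Choose $W$ of full rank outside this set and orthonormalize its columns.
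\eopp

\begin{thm}\label{Core}
Let $S\in{\rm O}(N)$, and suppose that $F=JS$ and $m$ satisfy the hypotheses of Lemma \ref{Restrict}.
There are $T\in{\rm O}(n)$, $Q\in{\rm O}(m)$ and dyadic $K_1,K_2\in{\rm O}(N)$ with
\[
(\Ib_d\oplus T)^*\,S\,(\Ib_d\oplus T)=K_1\,(Q\oplus\Ib_{N-m})\,K_2 .
\]
\end{thm}

\Prf
The injectivity in Lemma \ref{Restrict} is an open condition on $W$, and $N>2m\ge16$. By Lemma \ref{Dyadic} we may take
$W$ to be the first $m$ columns of a dyadic $G\in{\rm O}(N)$. Define $\Psi:{\rm O}(n)\times{\rm O}(m)\to{\rm O}(N)$ by
\[
\Psi(T,Q)=(\Ib_d\oplus T)^*S(\Ib_d\oplus T)\,G(Q\oplus\Ib_{N-m})^*G^* .
\]
Its derivative at $(\Ib_n,\Ib_m)$, in the direction of skew matrices $(\Xi,\Omega)$, is
\[
S\,(J^*\Xi J-F^*\Xi F-W\Omega W^*).
\]
Suppose that a skew $\Lambda$ is orthogonal, in the trace inner product, to all the matrices in parentheses.
Then $\Lambda\in\mathcal N$ and $W^*\Lambda W=0$, so $\Lambda=0$. The derivative is therefore surjective.
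The image of $\Psi$ contains a neighborhood of $S$, and hence a dyadic matrix $K=\Psi(T,Q)$.
Take $K_1=KG$ and $K_2=G^*$.
\eopp

Generically the indices differ by at most one, so Theorem \ref{Core} gives (\ref{CoreEq}) for fixed $d$ and large $n$.
For an arbitrary pair we split off the short chains in (\ref{Brun}), which contain few states.

\begin{thm}\label{Main}
Every stable controllable pair satisfies (\ref{MainEq}). If $d\le n$, it also satisfies
\begin{equation}\label{SmallD}
\begin{aligned}
\mu(A,B)&\le\tfrac12nd+O\bigl((nd)^{5/6}+d^2\sqrt{nd}\,\bigr),\\
\mu_{\rm lin}(A,B)&\le nd+O\bigl((nd)^{3/4}+d^2\sqrt{nd}\,\bigr).
\end{aligned}
\end{equation}
For Lebesgue almost every pair, a program that advances any equivalent pair, IN or not, costs at least $nd/2$.
A linear one costs at least $nd$.
\end{thm}

\Prf
Let $d\le n$ and let $m$ be the least integer satisfying (\ref{mEq}), so that $m=\sqrt{2nd}+O(d)$.
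We may assume that $F$ is IN. Call chain $i$ in (\ref{Brun}) long if $\kappa_i\ge2m$.
Suppose that there are $d_1$ long chains, with indices summing to $n_1$. Then $n_0=n-n_1<2md$.
If $d_1=0$, Lemma \ref{Basic}(b) and (\ref{ChainEq}) give a linear program of cost $O(md^2)$. Assume that $d_1>0$.

Choose orthonormal state coordinates $z=(z^0,z^1)$ in which the $\xi_{i,a}$ of the long chains span the $z^1$ coordinate space.
Let $\mathcal G$ be the span of their $g_{i,a}$. It has dimension $n_1+d_1$, and it contains both the $z^1$ coordinate space
and the last $n_1$ rows of $F$. Hence $\mathcal G$ has orthonormal coordinates $(u^1,z^1)$, where
\[
u^1=E\binom{u}{z^0}
\]
for a $d_1\times(d+n_0)$ matrix $E$. Moreover $(z^1)^+=B_1u^1+A_1z^1$ for an IN pair $(A_1,B_1)$.
The long chains satisfy (\ref{Brun}) for this pair, so it is controllable and its indices are at least $2m$.
Complete $(B_1|A_1)$ to an orthogonal matrix $S$, and define $y^1\in\Rb^{d_1}$ by
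\[
\binom{y^1}{(z^1)^+}=S\binom{u^1}{z^1}.
\]

The first $n_0$ rows of $F$ are orthogonal to the last $n_1$. They therefore lie in the orthogonal sum of
$\mathcal G^\perp$ and the span of the forms $y^1$. The forms in $\mathcal G^\perp$ involve only $u$ and $z^0$. Thus
\[
(z^0)^+=B_0\binom{y^1}{u}+A_0z^0,
\]
where $(B_0|A_0)$ has orthonormal rows. This is an IN pair with $n_0$ states and at most $2d$ inputs.

Change $z^0$ orthogonally so that $(A_0,B_0)$ is a standard HIN pair. Of the other matrices, this changes only $E$.
Change $z^1$ orthogonally as in Theorem \ref{Core}, which applies because (\ref{mEq}) holds for $(n_1,d_1)$.
This changes only $S$. The resulting pair is IN and equivalent to $F$.

To advance it, compute $u^1$, then apply $S$, and then compute $(z^0)^+$ by (\ref{ChainEq}).
The first and third stages are linear and cost at most $d(d+n_0)+(4d+1)n_0=O(md^2)$.
In the second stage only $Q$ has a cost. Theorem \ref{Fast}(b) now gives (\ref{SmallD}).
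To obtain (\ref{MainEq}), use (\ref{SmallD}) for $d\le n^{1/4}$ and Theorem \ref{Fast}(a) for $d>n^{1/4}$.

For the lower bounds, consider a program of cost $M$. Each factor of a multiplication, and each output,
is a real constant plus a dyadic combination of the inputs and of earlier products.
The coefficients of $u$ and $z$ in the outputs are thus polynomials, with dyadic coefficients, in the $2M$ constants
that occur in the factors. For a linear program there are only $M$ constants.
There are countably many such polynomial maps. Equivalence adds $n^2$ parameters, and the space of pairs has dimension $n^2+nd$.
The pairs obtained form a null set if $2M<nd$, or if $M<nd$ in the linear case.
\eopp

\section{Resonator form and programs of bounded length.}\label{ResSect}

Theorem \ref{Core} gives no bound on the denominators of $K_1$ and $K_2$, and no uniqueness.
We next give a canonical form with a short linear program. We then prove that, for fixed $d$, its excess over $nd$ has the best possible order.

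\begin{defn}\label{ResDef}
Let $U$ be block diagonal, with plane rotations through angles $0<\phi_1\le\cdots\le\phi_k<\pi$,
followed by at most one block $\Ib$ and at most one block $-\Ib$.
Let $\|B\|\le1$, and in each block let the first column of $B$ have the form $(\beta,0,\ldots,0)$ with $\beta\ge0$.
Let $C$ be lower triangular with nonnegative diagonal and $CC^*=\Ib_d-B^*B$. We call $(A,B)$ a resonator pair if
\begin{equation}\label{ResEq}
A=HU,\qquad H=\Ib_n-B(\Ib_d+C)^{-1}B^* .
\end{equation}
It is strict if $\|B\|<1$, the eigenvalues of $U$ are simple, and every $\beta$ is positive.
\end{defn}

A strict pair is described by $k$ angles and $nd-k$ entries of $B$, which is $nd$ parameters in all.

\begin{thm}\label{Res}
Resonator pairs are IN. Every stable controllable pair is equivalent to a resonator pair, and almost every one
is equivalent to exactly one strict resonator pair. Each resonator pair has a linear program of length $O(nd+d^2)$ and cost at most
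\[
nd+2n+d(d+3)/2 .
\]
\end{thm}

\Prf
Put $L=(\Ib_d+C)^{-1}$. The equation for $C$ gives $L^{-1}+L^{-*}-B^*B=L^{-1}L^{-*}$, that is,
$L+L^*-LB^*BL^*=\Ib_d$. Hence $HH^*=\Ib_n-BB^*$, and (\ref{ResEq}) is IN.

Given any IN pair, choose $C$ and form $H$ in the same way. Since $AA^*=HH^*$, we have $A=HU$ for an orthogonal $U$.
An orthogonal change of coordinates preserves $C$ and conjugates $H$ and $U$.
Use it to put $U$ in real Schur form, and then to normalize the first column of $B$ within each block.
This proves existence.

By (\ref{IN}), $\|B\|=1$ only if $A$ is singular. If $\|B\|<1$, then $B$ determines $C$, and the nonstrict pairs
of this kind depend on fewer than $nd$ parameters. Thus almost every stable controllable pair is equivalent to a strict one.
Two strict representatives are related by an orthogonal $T$, by Lemma \ref{Basic}(a).
Since $H$ is invertible, $T$ conjugates their matrices $U$. These have the same spectrum and are therefore equal.
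The spectrum is simple, so $T$ is block diagonal with rotations and signs as blocks.
Positivity of each $\beta$ forces $T=\Ib_n$.

The advance is
\[
y=Uz,\qquad c=B^*y,\qquad w=u-Lc,\qquad z^+=y+Bw .
\]
A plane rotation of $(a,b)$ costs three, by the usual products $(a+b)\cos\phi$, $b(\cos\phi+\sin\phi)$ and $a(\sin\phi-\cos\phi)$.
The matrix $L$ costs $d(d+1)/2$. It is lower triangular, so Lemma \ref{Tele}(a) applies with $X=B$,
whose first column has at least $k$ zeros. The total is at most
\[
3k+d(d+1)/2+n(d+1)+d-1-k,
\]
and $2k\le n$.
\eopp

\begin{thm}\label{Lower}
Fix $n$, $d$ and any integer $\ell$. There is a stable controllable pair such that every linear program of length at most $\ell$
that advances an equivalent IN pair costs at least $nd+\lfloor n/2\rfloor$.
\end{thm}

A program with few multiplications can spend few of its constants on enforcing (\ref{IN}).
We show that it can then move an IN pair only in directions of low rank.
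Such directions do not suffice when all eigenvalues approach $1$ at the same rate.

\Prf
Put $k=\lfloor n/2\rfloor$ and $M=nd+k-1$, and suppose that cost $M$ always suffices.
Up to the values of their constants, there are finitely many linear programs of length at most $\ell$ and cost at most $M$.
Each computes a polynomial matrix $F(t)$, $t\in\Rb^M$, with one coordinate for each multiplication and possibly some unused coordinates.
The $i$th multiplication receives one linear form and passes on one scalar, so $\partial_iF=a_ib_i^*$ for vectors depending on $t$.
With $f_i=Fb_i$,
\begin{equation}\label{Sym}
\partial_i(FF^*)=a_if_i^*+f_ia_i^* .
\end{equation}
Let $s(t)$ be the dimension of the span of the matrices (\ref{Sym}). Each has rank at most two, so their ranges
together span at most $2s(t)$ dimensions. If $a_if_i^*\ne0$, then $a_i$ lies in the range of (\ref{Sym}).
Along any differentiable curve $t(\tau)$ we therefore have
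\begin{equation}\label{Rank}
{\rm rank}\,(\dot FF^*)={\rm rank}\sum_i\dot t_i\,a_if_i^*\le2s(t).
\end{equation}

Split the set $\{t:F(t)\in\mathcal S\}$ into $V'$, where $s(t)\ge k$, and $V''$, where $s(t)<k$.
By the implicit function theorem, $\dim V'\le M-k<nd$. The pairs orthogonally equivalent to members of $F(V')$
form a semialgebraic set of dimension less than $\dim\mathcal S$, which is nowhere dense in $\mathcal S$.
By Lemma \ref{Basic}, the pairs orthogonally equivalent to members of the finitely many sets $F(V'')$ are dense in $\mathcal S$.
For $k=0$ these sets are empty, a contradiction. Let $k\ge1$.

Write ${\rm sv}_j$ for the $j$th largest singular value, and define
\[
\mathcal U=\bigl\{F=(B|A)\in\mathcal S:\ {\rm sv}_{2k}(A-\Ib_n)>\tfrac12\|F-J\|\bigr\}.
\]
This set is open and semialgebraic. Both $\mathcal U$ and $\|F-J\|$ are invariant under orthogonal equivalence.
Also $\mathcal U$ has points arbitrarily near $J$: take $B=0$ and let $A$ rotate $k$ orthogonal planes through one small angle.
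Hence, for one of the programs, $J$ lies in the closure of $F(V'')\cap\mathcal U$.

The curve selection lemma \cite[Thm.~2.5.5]{BCR} gives a continuous semialgebraic curve $\Phi$ with $\Phi(0)=J$ and
$\Phi(\tau)\in F(V'')\cap\mathcal U$ for $\tau>0$. By semialgebraic choice, $\Phi(\tau)=F(t(\tau))$ with
$t(\tau)\in V''$ semialgebraic, and hence differentiable for small $\tau>0$.
Since $J\notin\mathcal U$, the Puiseux expansion of $\Phi$ gives
\[
\Phi=J+\tau^\nu(\Delta+o(1)),\qquad \dot\Phi=\nu\tau^{\nu-1}(\Delta+o(1)),\qquad \nu>0,\quad \Delta\ne0 .
\]
Membership in $\mathcal U$ implies ${\rm sv}_{2k}(\Delta J^*)\ge\frac12\|\Delta\|>0$.
Thus $\dot\Phi\Phi^*=\nu\tau^{\nu-1}(\Delta J^*+o(1))$ has rank at least $2k$ for small $\tau$.
This contradicts (\ref{Rank}), because $s(t)<k$ on $V''$.
\eopp

\section{Summary.}

The Givens representation of \cite{R} advances an IN pair with $4nd$ multiplications.
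We have shown that $(\frac12+o(1))nd$ suffice for every real stable controllable pair as $n\to\infty$, and that
$(1+o(1))nd$ suffice with a linear program. These counts ignore additions and binary shifts, hold uniformly in $d$,
and have optimal leading terms for almost every pair.

The three forms serve different purposes. When $n$ and $d$ are both large, the HIN form attains the optimal leading terms
in $O(nd)$ steps. Only its evaluation changes, so it keeps its $nd$ parameters and its generic identifiability.
For small $d$ the core representation attains them. It is an existence result, with no uniqueness and no uniform bound on length.
The resonator form is generically identifiable and has short linear programs.
For $n\ge d^2$, Theorems \ref{Res} and \ref{Lower} show that the best worst-case cost of linear programs of bounded length is $nd+\Theta(n)$.

Two questions remain. For fixed $d$, the coefficient of $n$ in this excess lies asymptotically between $\frac12$ and $2$,
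and we have not determined it. We have also not analyzed roundoff. The state coordinates are exactly input normal,
but the individual steps of our programs are not orthogonal transformations.

\end{document}
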